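# THE CHOICE OF POWERS IN AN INERTIAL BREGMAN HYBRID ALGORITHM FOR FIXED POINT AND VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid algorithms for a uniformly Lipschitzian, Bregman quasi asymptotically nonexpansive map $S$ evaluate $S^n$ at step $n$. We ask which powers $S^{m_n}$, with $m_n\to\infty$, can be used instead in a constant-weight version of the algorithm of Ali, Hamza and Harbau. In infinite dimensional Hilbert spaces and in $L_p[0,1]$, $1<p\le2$, with the squared norm as Bregman function, the algorithm solves every admissible problem if and only if $\{m_n\}$ is not a rigidity sequence, atomic measures being allowed. For uniformly Lipschitzian quasi nonexpansive maps of an infinite dimensional Hilbert space, where the algorithm needs no tolerance, we obtain two further necessary and sufficient conditions. They involve a series of squares for one map and a series of fourth powers for the full problem. The three conditions are different.

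*2020 Mathematics Subject Classification:* 47H09, 47J25, 37A46.

*Keywords and phrases:* Hybrid algorithm; variational inequality; Bregman quasi asymptotically nonexpansive mapping; rigidity sequence.

## 1. Introduction

Throughout, $E$ is a real reflexive Banach space and $f:E\to\mathbb R$ is Fréchet differentiable, bounded on bounded sets and strongly convex. Thus, for some $\sigma>0$, the Bregman distance satisfies
$$D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge\tfrac\sigma2\|x-y\|^2,\quad\forall x,y\in E.\tag{1}$$
For a nonempty closed convex set $C\subset E$ and a map $A:E\to E^*$, put
$$VI(C,A)=\{p\in C:\langle Ap,u-p\rangle\ge0,\ \forall u\in C\}.$$
We call a map $S:E\to E$

– *uniformly Lipschitzian* if there is $L\ge1$ with $\|S^jx-S^jy\|\le L\|x-y\|$ for all $x,y\in E$ and $j\ge1$;

– *Bregman quasi asymptotically nonexpansive* with sequence $\{k_j\}\subset[1,\infty)$, $k_j\to1$, if $Fix(S)\ne\emptyset$ and $D_f(p,S^jx)\le k_jD_f(p,x)$ for all $p\in Fix(S)$, $x\in E$ and $j\ge1$;

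– *Bregman quasi nonexpansive* if this holds with $k_j\equiv1$.

Since the work of Schu [15], maps of asymptotic type have usually been treated by applying $S^n$ at step $n$. Kim and Xu [10] did this in a hybrid method. Ali, Hamza and Harbau [2] combined it with inertia, an extragradient step and the shrinking projections of Takahashi, Takeuchi and Kubota [17].

Other exponents have also been used. Bruck, Kuczumow and Reich [6] studied Mann iteration with powers $S^{m_n}$, assuming that the indices with $m_{n+1}=m_n+1$ occur with bounded gaps. Sipoș [16] chooses between $S^j$ and $S^{j+1}$ adaptively. These arguments return from the powers to $S$ through a pair of consecutive exponents. We know of no earlier necessary and sufficient condition on the exponents.

In this paper we ask which sequences $m_n\to\infty$ can replace $n$ in the algorithm of [2]. The answer involves the rigidity sequences of ergodic theory [3, 5, 8], and two refinements of them that we introduce. As an illustration, let $m_{n+1}=c_nm_n+1$ with positive integers $c_n$. For uniformly Lipschitzian maps of an infinite dimensional Hilbert space, our results give the following.

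| Class of problems | The algorithm always succeeds if and only if |
|---|---|
| one quasi nonexpansive map | $\sum c_n^{-2}=\infty$ |
| two quasi nonexpansive maps and a variational inequality | $\sum c_n^{-4}=\infty$ |
| two quasi asymptotically nonexpansive maps and a variational inequality | $\liminf c_n<\infty$ |

## 2. Preliminaries

The gradient $\nabla f:E\to E^*$ is a bijection with inverse $\nabla f^*$, and
$$D_f(x,z)=D_f(x,y)+D_f(y,z)+\langle\nabla f(y)-\nabla f(z),x-y\rangle.\tag{2}$$
We write $\mathrm{Proj}^f_Cx$ for the minimizer of $D_f(\cdot,x)$ over $C$.

**Lemma 2.1** (see [7]). *Let $C$ be nonempty, closed and convex, and let $z=\mathrm{Proj}^f_Cx$. Then, for every $u\in C$,*
$$\langle\nabla f(z)-\nabla f(x),u-z\rangle\ge0,\qquad D_f(u,z)+D_f(z,x)\le D_f(u,x).$$

Let $\nabla f(u)=\sum t_i\nabla f(b_i)$ be a finite convex combination. By (2), $\sum t_iD_f(p,b_i)=D_f(p,u)+\sum t_iD_f(u,b_i)$ for every $p\in E$. Hence, by (1),
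$$D_f(p,u)\le\sum_i t_iD_f(p,b_i)-\frac\sigma4\Big(\min_it_i\Big)\max_{i,j}\|b_i-b_j\|^2.\tag{3}$$

From now on, $\{m_n\}$ is a sequence of positive integers tending to infinity, and $\mathbb T$ is the unit circle. Constants implicit in $\lesssim$ and $\asymp$ do not depend on the running indices.

**Definition 2.2.** The sequence $\{m_n\}$ is called

(i) *rigid for a rotation* if $\zeta^{m_n}\to1$ for some $\zeta\in\mathbb T\setminus\{1\}$;

(ii) *rigid* if there are a linear isometry $U$ of a real Hilbert space into itself and a vector $h$ with $U^{m_n}h\to h$ and $Uh\ne h$;

(iii) *$q$-rigid*, where $q\in\{2,4\}$, if there are such an isometry $U$, vectors $h_n\to h$ with $Uh\ne h$, and a summable sequence $\varepsilon_j\ge0$, such that
$$\|h_n-h_l\|^2\le\sum_{j=l}^{n-1}\varepsilon_j\quad(l<n),\qquad\sum_n\|U^{m_n}h_n-h_n\|^q<\infty.$$

Clearly, 2-rigid implies 4-rigid, and 4-rigid implies rigid.

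**Remark 2.3.** By Herglotz's theorem, for each $U$ and $h$ there is a finite positive measure $\mu$ on $\mathbb T$ with
$$\|U^ih-U^jh\|^2=\int|\zeta^i-\zeta^j|^2\,d\mu(\zeta),\quad i,j\ge0.\tag{4}$$
Conversely, multiplication by $\zeta$ is an isometry of $L_2(\mu)$. So $\{m_n\}$ is rigid exactly when $\int|\zeta^{m_n}-1|^2d\mu\to0$ for some probability measure $\mu$ not concentrated at $1$. In [3, 5, 8], $\mu$ is required to be continuous; here atoms are allowed.

The unit ball of $E$ *embeds uniformly in a Hilbert space* if it has a uniformly continuous injection into one, with uniformly continuous inverse. This holds for $L_p$, $1\le p<\infty$, and for separable Banach lattices of finite cotype [4, Chapter 9]. The next proof adapts the averaging method of Aharoni, Maurey and Mityagin [1].

**Lemma 2.4.** *Let $S:E\to E$ be uniformly Lipschitzian with a fixed point. Suppose that $S^{m_n}x\to x$ and $Sx\ne x$.*

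*(i) If the unit ball of $E$ embeds uniformly in a Hilbert space, then $\{m_n\}$ is rigid.*

*(ii) If $E$ is a Hilbert space, there are a linear isometry $U$ of a Hilbert space $K$ and a Lipschitz map $\Phi:E\to K$ with $\Phi S=U\Phi$ and $U\Phi x\ne\Phi x$.*

*(iii) If $\dim E<\infty$, then $\{m_n\}$ is rigid for a rotation.*

*Proof.* All orbits of $S$ are bounded. In (i), let $\varphi$ embed a ball containing the orbit of $x$ uniformly in a Hilbert space $\mathcal H$. Being uniformly continuous on a ball, $\varphi$ is bounded. In (ii), let $\mathcal H=E$ and $\varphi=I$.

Give the bounded sequences in $\mathcal H$ the semi-inner product $\mathrm{LIM}_j\langle\xi_j,\xi_j'\rangle$, where LIM is a Banach limit, and let $K$ be the associated Hilbert space. The shift induces a linear isometry $U$ of $K$. Put $\Phi y=(\varphi(S^jy))_j$, for $y$ in the orbit of $x$ in case (i) and for all $y$ in case (ii). Then $\Phi S=U\Phi$. The map $\Phi$ is uniformly continuous, and it is $L$-Lipschitz in case (ii). In particular, $h=\Phi x$ satisfies $U^{m_n}h\to h$.

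If $Uh=h$, then $\inf_j\|\varphi(S^{j+1}x)-\varphi(S^jx)\|=0$, and so $\inf_j\|S^{j+1}x-S^jx\|=0$. The uniform Lipschitz condition then gives $\|S^{j+1}x-S^jx\|\to0$. Taking $j=m_n$ yields $Sx=x$, a contradiction. This proves (i) and (ii).

For (iii), apply (ii) with an equivalent Euclidean norm. The set $\{U^jh\}=\Phi(\{S^jx\})$ is relatively compact, so by Wiener's lemma the measure in (4) is purely atomic. Since $Uh\ne h$, it has an atom $\zeta\ne1$. By (4), $\zeta^{m_n}\to1$. □

We also need to pass from isometries back to nonlinear maps. The auxiliary maps $G_1,G_2$ below come from Klee's graph device [11]; see [13] for its use in bi-Lipschitz extension.

**Lemma 2.5.** *Let $X,Y$ be Hilbert spaces, and let $W$ be a linear isometry of $X$ with no nonzero fixed vector. Let $\phi:X\to Y$ and $\psi:Y\to X$ be Lipschitz maps vanishing at $0$. Regard $Y$ as a subspace of $H=Y\oplus X\oplus X$. Then there is a uniformly Lipschitzian map $S:H\to H$, with $Fix(S)=\{0\}$ and $\|Sx\|\le\|x\|$ for all $x$, such that $S^jb=b'$ whenever $j\ge1$ and $b,b'\in Y$ satisfy*
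$$W^j\psi b=\psi b',\qquad\phi\psi b'=b',\qquad\|\psi b'\|=\|b'\|\le\|b\|.\tag{5}$$

*Proof.* For each $M>0$, the map $(r,r',g)\mapsto rg/r'$, with value $0$ at the origin, is Lipschitz on the convex cone $\{0\le r\le Mr',\ \|g\|\le Mr'\}$, because its derivative is bounded there. This makes the three rescalings below Lipschitz. Each is given the value $0$ at $0$.

Put $Y_1=Y\oplus X$ and $G_1\xi=(\phi\xi,\xi-\psi\phi\xi)\in Y_1$. Then $\|G_1\xi\|\asymp\|\xi\|$, so $\phi_1\xi=\|\xi\|G_1\xi/\|G_1\xi\|$ is Lipschitz and preserves norms. Extend $\psi$ to $Y_1$ by composing it with the projection onto $Y$, and put
$$G_2\xi=(\phi_1\xi,\xi-\psi\phi_1\xi)\in Y_1\oplus X,\qquad\iota\xi=\frac{\|\xi\|}{\|G_2\xi\|}G_2\xi.$$
We have $\|\xi\|\le\|G_2\xi\|\le M\|\xi\|$ for some $M\ge1$. Thus $\iota:X\to H$ is Lipschitz and preserves norms.

For $x=(x',x'')\in Y_1\oplus X$, define
$$t(x)=\frac{\|x\|}{\max\{\|x'\|,\|x\|/M\}},\qquad\pi_0x=\psi(t(x)x')+t(x)x''.$$
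The map $\pi_0$ is Lipschitz and equals $\psi$ on $Y$. If $x=\iota\xi\ne0$, then $\|x'\|=\|\xi\|^2/\|G_2\xi\|\ge\|x\|/M$. Hence $t(x)x=G_2\xi$ and $\pi_0x=\xi$.

Let $\pi x$ be the metric projection of $\pi_0x$ onto the ball of radius $\|x\|$ about $0$. Then $\pi$ is Lipschitz, $\pi\iota=I$ and $\|\pi x\|\le\|x\|$. Set $S=\iota W\pi$. Since $S^j=\iota W^j\pi$, the map $S$ is uniformly Lipschitzian, and $\|Sx\|\le\|x\|$. If $Sx=x$, then $W\pi x=\pi x$, so $\pi x=0$ and $x=0$.

Finally, assume (5) and put $\xi=\psi b'$. Then $\pi b=\psi b$ and $G_1\xi=\phi_1\xi=G_2\xi=\iota\xi=b'$. Therefore $S^jb=\iota W^j\psi b=b'$. □

## 3. Main results

Fix $a,\gamma>0$ with $a+\gamma<1$, a number $\beta\in(0,1)$, and a bounded sequence $\alpha_n\ge0$ with $\alpha_1=0$. All results hold for each such choice. *Admissible data* consist of

– a closed convex set $C\subset E$ and points $x_0,x_1\in C$;

– a monotone $\Lambda$-Lipschitz map $A:E\to E^*$ and a step $\lambda>0$ with $\lambda\Lambda<\sigma$;

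– uniformly Lipschitzian, Bregman quasi asymptotically nonexpansive maps $S_1,S_2:E\to E$, with a common sequence $\{k_j\}$,

such that $\Omega=Fix(S_1)\cap Fix(S_2)\cap VI(C,A)$ is nonempty and bounded. Put $C_1=C$ and, for $n\ge1$,
$$\begin{cases}
w_n=x_n+\alpha_n(x_n-x_{n-1});\\
z_n=\mathrm{Proj}^f_C\nabla f^*(\nabla fw_n-\lambda Aw_n);\\
v_n=\mathrm{Proj}^f_C\nabla f^*(\nabla fw_n-\lambda Az_n);\\
y_n=\mathrm{Proj}^f_C\nabla f^*\big((1-\beta)\nabla fw_n+\beta\nabla f(S_1^{m_n}w_n)\big);\\
u_n=\nabla f^*\big((1-a-\gamma)\nabla fw_n+a\nabla f(S_1^{m_n}y_n)+\gamma\nabla f(S_2^{m_n}v_n)\big);\\
C_{n+1}=\{u\in C_n:D_f(u,u_n)\le D_f(u,w_n)+\eta_n\};\\
x_{n+1}=\mathrm{Proj}^f_{C_{n+1}}x_0,
\end{cases}\tag{6}$$
where $\eta_n=(k_{m_n}^2-1)\sup_{p\in\Omega}D_f(p,w_n)$. We say that (6) *succeeds* if $x_n\to\mathrm{Proj}^f_\Omega x_0$ strongly.

For $m_n=n$ this is the scheme of [2], with the following adjustments. The maps are defined on $E$, since $w_n$ may leave $C$. The weights are constant and positive; the condition $a_n\to0$ in [2] would permit $S_1$ to be ignored. The inertia starts at the second step and need not be summable. The tolerance $\eta_n$ accounts for both applications of $S_1^{m_n}$.

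**Theorem 3.1.** *For all admissible data, $\{x_n\}$ is well defined and converges strongly to a point $x^*\in VI(C,A)$ with $S_i^{m_n}x^*\to x^*$ for $i=1,2$. The scheme succeeds exactly when $x^*\in\Omega$. Moreover:*

*(i) If the unit ball of $E$ embeds uniformly in a Hilbert space and $\{m_n\}$ is not rigid, then (6) succeeds for all admissible data. If $\{m_n\}$ is rigid, $f=\|\cdot\|^2$, and $E$ is an infinite dimensional Hilbert space or $L_p[0,1]$ with $1<p\le2$, then (6) fails for some admissible data.*

*(ii) If $\dim E<\infty$ and $\{m_n\}$ is not rigid for a rotation, then (6) succeeds for all admissible data. If $\{m_n\}$ is rigid for a rotation, $f=\|\cdot\|^2$, and $E$ is Euclidean of dimension at least two, then (6) fails for some admissible data.*

*Proof.* **Step 1.** We show that $\Omega\subset C_n$ for all $n$. Let $p\in\Omega$. Lemma 2.1 and (2) give
$$D_f(p,v_n)\le D_f(p,w_n)-D_f(v_n,w_n)+\lambda\langle Az_n,p-v_n\rangle,$$
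$$D_f(v_n,w_n)\ge D_f(v_n,z_n)+D_f(z_n,w_n)-\lambda\langle Aw_n,v_n-z_n\rangle.$$
By monotonicity, $\langle Az_n,p-z_n\rangle\le0$. Using (1) and the Lipschitz condition on $A$, we obtain
$$D_f(p,v_n)\le D_f(p,w_n)-\tfrac{\sigma-\lambda\Lambda}2\big(\|v_n-z_n\|^2+\|z_n-w_n\|^2\big).$$
Now apply (3) to the combinations defining $y_n$ and $u_n$, and Lemma 2.1 to the projection defining $y_n$. For some $c>0$ independent of $n$, this gives
$$D_f(p,u_n)\le k_{m_n}^2D_f(p,w_n)-cR_n,\tag{7}$$
where
$$R_n=\|S_1^{m_n}w_n-w_n\|^2+\|S_2^{m_n}v_n-w_n\|^2+\|v_n-z_n\|^2+\|z_n-w_n\|^2.$$
By induction, $\Omega\subset C_n$. The inequality defining $C_{n+1}$ is affine in $u$. So each $C_n$ is closed and convex, and the scheme is well defined.

**Step 2.** We identify the limit. By Lemma 2.1, for $p\in\Omega$ and $2\le l\le n$,
$$D_f(x_n,x_l)\le D_f(x_n,x_0)-D_f(x_l,x_0),\qquad D_f(p,x_n)+D_f(x_n,x_0)\le D_f(p,x_0).\tag{8}$$
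Hence $\{D_f(x_n,x_0)\}$ converges, and $\{x_n\}$ is Cauchy by (1). Let $x^*\in C$ be its limit.

Then $w_n\to x^*$ and $\eta_n\to0$. Since $x_{n+1}\in C_{n+1}$, we have $D_f(x_{n+1},u_n)\to0$, so $u_n\to x^*$. The gradient of a Fréchet differentiable convex function is continuous, so (7) gives $R_n\to0$. Consequently $z_n,v_n\to x^*$, and the uniform Lipschitz condition gives $S_i^{m_n}x^*\to x^*$. Letting $n\to\infty$ in
$$\langle\nabla fz_n-\nabla fw_n+\lambda Aw_n,u-z_n\rangle\ge0,\quad u\in C,$$
shows that $x^*\in VI(C,A)$.

By (8), $D_f(p,x^*)+D_f(x^*,x_0)\le D_f(p,x_0)$ for all $p\in\Omega$. Thus $x^*=\mathrm{Proj}^f_\Omega x_0$ whenever $x^*\in\Omega$. The positive assertions of (i) and (ii) now follow from Lemma 2.4.

**Step 3.** We prove the negative assertions. In each case we first find a linear isometry $U$ of $E$ and a vector $h$ with $\|h\|\le1$, $U^{m_n}h\to h$ and $Uh\ne h$.

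In (ii), rotate a coordinate plane. In (i), take $\mu$ from Remark 2.3 and give $\mathbb T^2$ the product of $\mu$ and Haar measure. The real $L_p$ space of this nonatomic measure is isometric to $L_p[0,1]$. On it, take
$$(Ug)(\zeta,\omega)=g(\zeta,\zeta\omega),\qquad h(\zeta,\omega)=\operatorname{Re}\omega.$$
The case $p=2$, extended by the identity on an orthogonal complement, covers all infinite dimensional Hilbert spaces.

Let $C$ be the closed unit ball, $A=0$, $S_1=I$, $S_2=U$, $x_0=x_1=h$, and
$$k_j^2=1+\|h\|^{-2}\sup\{D_f(h,U^{m_n}h):m_n\ge j\}.$$
These data are admissible, because $U$ preserves $D_f$ and $k_j\downarrow1$. Also $0\in\Omega$ and $D_f(0,h)=\|h\|^2$. If $x_{n-1}=x_n=h$, then $w_n=v_n=y_n=h$, and (3) gives
$$D_f(h,u_n)\le\gamma D_f(h,U^{m_n}h)\le\eta_n.$$
So $h\in C_{n+1}$ and $x_{n+1}=h$. The sequence stays at $h\notin\Omega$. □

Step 3 relies on the tolerance $\eta_n$. When the tolerance vanishes, some rigid sequences become usable, and the next theorem determines which.

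**Theorem 3.2.** *Let $E$ be an infinite dimensional Hilbert space and $f=\|\cdot\|^2$. Consider admissible data with $k_j\equiv1$, so that $\eta_n\equiv0$.*

*(i) The scheme (6) succeeds for all such data if and only if $\{m_n\}$ is not 4-rigid.*

*(ii) It succeeds for all such data with $S_1=I$ and $A=0$ if and only if $\{m_n\}$ is not 2-rigid.*

*Proof.* Put $q=4$ in case (i) and $q=2$ in case (ii).

**Step 1.** We show that failure implies $q$-rigidity. For $j\ge2$, put $\varepsilon_j=\|x_{j+1}-x_0\|^2-\|x_j-x_0\|^2$. By (8), these numbers are nonnegative and summable, and
$$\|x_n-x_l\|^2\le\sum_{j=l}^{n-1}\varepsilon_j,\quad2\le l<n.$$
Since $\|u_n-w_n\|\le2\|x_{n+1}-w_n\|$, both $\|w_n-x_n\|$ and $\|u_n-w_n\|$ are square summable. By (7), $R_n\lesssim\|u_n-w_n\|$. Also
$$\|S_i^{m_n}x_n-x_n\|\lesssim R_n^{1/2}+\|w_n-x_n\|,$$
so $\sum_n\|S_i^{m_n}x_n-x_n\|^4<\infty$ for $i=1,2$.

In case (ii) we have $y_n=v_n=P_Cw_n$, where $P_C$ is the metric projection. Hence $\|v_n-x_n\|\le\|w_n-x_n\|$ and
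$$u_n-w_n=a(v_n-w_n)+\gamma(S_2^{m_n}v_n-w_n).$$
It follows that $\sum_n\|S_2^{m_n}x_n-x_n\|^2<\infty$.

If the scheme fails, then $S_ix^*\ne x^*$ for some $i$, with $i=2$ in case (ii). Apply Lemma 2.4(ii) to $S_i$ and $x^*$. The vectors $h_n=\Phi x_n$ for $n\ge2$, together with $h_1=h_2$, show that $\{m_n\}$ is $q$-rigid.

**Step 2.** Conversely, let $U$, $h_n$, $\varepsilon_n$ be as in Definition 2.2(iii), in a Hilbert space $K$. We construct the trajectory that the scheme will follow.

We may take $K$ separable. The orthogonal projection onto $Fix(U)^\perp$ commutes with $U$ and does not annihilate $h$. After applying it, changing finitely many terms and normalizing, we may assume that $Fix(U)=\{0\}$ and $\|h_n\|=1$.

Put $d_n=U^{m_n}h_n-h_n$. For a small $\delta>0$, let
$$s_n=\delta\sum_{j\ge1}2^{-|n-j|}\big(2^{-j}+\varepsilon_j^{1/2}+\|d_j\|^{q/2}\big).$$
Then $\{s_n\}\in\ell_2$, and
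$$\tfrac12s_n\le s_{n+1}\le2s_n,\qquad\varepsilon_n^{1/2}+\|d_n\|^{q/2}\lesssim s_n.\tag{9}$$
In a Hilbert space $Z$ with orthonormal basis $e_0,e_1,\dots$, set
$$x_0=2e_0,\qquad x_n=e_0+\sum_{1\le j<n}s_je_j,\qquad\hat x_n=\frac{x_n}{\|x_n\|}\quad(n\ge1),$$
and define $w_n$ as in (6). Put
$$\nu_1=x_2-x_0,\qquad\nu_n=x_n-x_0+e_n\ \ (n\ge2),\qquad t_n=\frac{2\langle\nu_n,x_{n+1}-w_n\rangle}{\|\nu_n\|^2}.$$
The inner product here equals $s_1^2$ for $n=1$ and $s_n-\alpha_ns_{n-1}^2$ for $n\ge2$. Let $\tau_n=t_n/(a+\gamma)$ if $q=4$, and $\tau_n=t_n/\gamma$ if $q=2$.

As $\delta\to0$, we have $\langle w_n,\nu_n\rangle\to-1$ and $\tau_n\to0$ uniformly in $n$. So we can fix $\delta$ such that $\tau_n\asymp s_n$ and, for all $n,l\ge1$,
$$s_n\le1,\quad0<\tau_n\le\tfrac12,\quad\langle w_n,\nu_n\rangle+\tau_n\|\nu_n\|^2\le-\tfrac12,\quad\langle\hat x_n,\hat x_l\rangle\ge\tfrac12.\tag{10}$$

Let $C$ be a whole Hilbert space containing $Z$. We claim that (6) produces exactly these points $x_n$, provided that at each $w_n$ it computes
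$$u_n=w_n+t_n\nu_n.\tag{11}$$
Indeed, (11) gives $C_{n+1}=\{u\in C_n:\langle\nu_n,u-x_{n+1}\rangle\ge0\}$, so $P_{C_2}x_0=x_2$. Suppose that $P_{C_n}x_0=x_n$ for some $n\ge2$. The vector $e_n$ is orthogonal to $\nu_1,\dots,\nu_{n-1}$ and to $x_n-x_0$. Hence $x_{n+1}\in C_{n+1}$. Moreover $x_{n+1}-x_0=(1-s_n)(x_n-x_0)+s_n\nu_n$, so for $u\in C_{n+1}$,
$$\langle x_{n+1}-x_0,u-x_{n+1}\rangle=(1-s_n)\langle x_n-x_0,u-x_n\rangle+s_n\langle\nu_n,u-x_{n+1}\rangle\ge0.$$
Thus $P_{C_{n+1}}x_0=x_{n+1}$, which proves the claim.

**Step 3.** We choose the values to be taken by the powers. Define $\chi:[0,\infty)\to\mathbb C=\mathbb R^2$ by $\chi(0)=0$ and
$$\chi(t)=t\exp(i\pi\ln t/\ln\beta),\quad t>0.$$
This map is Lipschitz, $|\chi(t)|=t$, and $\chi(\beta t)=-\beta\chi(t)$. Put $g_n=(d_n,\chi(\|d_n\|))\in K\oplus\mathbb R^2$. Then
$$\|g_n-g_l\|\asymp\|d_n-d_l\|,\qquad\|g_n-\theta g_l\|\gtrsim\|d_n\|\quad(\theta\in\{0,\beta\}).\tag{12}$$
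Only the case $\theta=\beta$ needs proof. With $t=\|d_n\|$ and $t'=\beta\|d_l\|$, both $|t-t'|$ and $|\chi(t)+\chi(t')|$ are at most $\|g_n-\beta g_l\|$. It remains to note that $2t\le|\chi(t)+\chi(t')|+|\chi(t)-\chi(t')|$.

Let $\kappa=0$ if $q=2$. If $q=4$, let $\kappa$ be any nonzero real number with $4\kappa^2\|d_n\|^2\le\tau_n$ for all $n$; by (9), this holds when $|\kappa|$ is small. In $Y=Z\oplus K\oplus\mathbb R^2$, define
$$b_n(\theta)=w_n+\theta(\tau_n\nu_n+\kappa g_n),\qquad\theta\in\{0,\beta,1\}.$$
By (10),
$$\langle b_n(1),b_n(1)-b_n(0)\rangle\le-\tfrac12\tau_n+2\kappa^2\|d_n\|^2\le0.$$
Since the $e_0$-coordinate of $b_n(1)$ is $1-\tau_n$, we obtain
$$\tfrac12\le r_n:=\|b_n(1)\|\le\|b_n(\theta)\|.\tag{13}$$

Write $\rho_{nl}=\|x_n-x_l\|$. By (9), $\|w_n-x_n\|\lesssim s_n$. As $r_n^2=\|w_n+\tau_n\nu_n\|^2+2\kappa^2\|d_n\|^2$, also $\big|r_n-\|x_n\|\big|\lesssim s_n$. Using (9) again, we get
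$$s_n+s_l+\|h_n-h_l\|+|r_n-r_l|\lesssim\rho_{nl}\asymp\|w_n-w_l\|,\quad n\ne l.\tag{14}$$

Let $l<n$ and $\Delta=\|b_n(\theta)-b_l(\theta')\|$. The $e_n$-coordinate gives $\theta\tau_n\le\Delta$, and the $e_0$-coordinate gives $|\theta\tau_n-\theta'\tau_l|\le\Delta$. The component in $Z$ therefore gives $\|w_n-w_l\|\lesssim\Delta$. Together with (14), this shows that
$$\|b_n(\theta)-b_l(\theta')\|\asymp\rho_{nl}+|\kappa|\,\|\theta g_n-\theta'g_l\|,\quad n\ne l.\tag{15}$$
We deduce that, for all $n,l$ and $\theta\in\{0,\beta\}$,
$$\|b_n(1)-b_l(1)\|\asymp\rho_{nl}+\|d_n-d_l\|,\qquad\|b_n(1)-b_l(\theta)\|\gtrsim\rho_{nl}+\|d_n\|.\tag{16}$$
For $n\ne l$ this follows from (15), using (12) if $q=4$, and using $\|d_n\|\lesssim s_n$ and (14) if $q=2$. For $n=l$ it follows from $\|b_n(1)-b_n(\theta)\|\asymp s_n+|\kappa|\,\|d_n\|$.

**Step 4.** We construct a map with these values. Let $X=K\otimes Z$ be the Hilbert tensor product and $W=U\otimes I$. This isometry is a direct sum of copies of $U$, so it has no nonzero fixed vector. Put
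$$\xi_n=r_n\,h_n\otimes\hat x_n,\qquad\xi_n'=W^{m_n}\xi_n=r_n(h_n+d_n)\otimes\hat x_n.$$
For unit vectors $h,h',e,e'$ and $r,r'>0$,
$$\|r\,h\otimes e-r'h'\otimes e'\|^2=(r-r')^2+rr'\big(\|e-e'\|^2+\langle e,e'\rangle\|h-h'\|^2\big).$$
The points $x_n$, $n\ge1$, lie in a bounded part of the hyperplane $\langle\cdot,e_0\rangle=1$, so $\|\hat x_n-\hat x_l\|\asymp\rho_{nl}$. By (10), (13) and (14),
$$\|\xi_n-\xi_l\|\asymp\rho_{nl},\qquad\|\xi_n'-\xi_l'\|\asymp\rho_{nl}+\|d_n-d_l\|,\qquad\|\xi_n'-\xi_l\|\lesssim\rho_{nl}+\|d_n\|.$$
Comparing these estimates with (13), (15) and (16), we see that the assignments
$$\psi0=0,\qquad\psi b_n(0)=\psi b_n(\beta)=\xi_n,\qquad\psi b_n(1)=\xi_n',$$
$$\phi0=0,\qquad\phi\xi_n'=b_n(1)$$
are well defined and Lipschitz.

By Kirszbraun's theorem [4, Chapter 1], a Lipschitz map from a subset of a Hilbert space into a Hilbert space has a Lipschitz extension to the whole space. Extend $\phi$ and $\psi$ in this way and apply Lemma 2.5. We obtain a uniformly Lipschitzian quasi nonexpansive map $T_\kappa$ of $H=Y\oplus X\oplus X$, with $Fix(T_\kappa)=\{0\}$ and
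$$T_\kappa^{m_n}b_n(0)=T_\kappa^{m_n}b_n(\beta)=b_n(1),\quad n\ge1.\tag{17}$$
The space $H$ does not depend on $\kappa$.

**Step 5.** We choose the data. Take $C=H$ and $A=0$, so that $v_n=w_n$.

If $q=2$, let $S_1=I$ and $S_2=T_0$. By (17), $u_n=w_n+\gamma\tau_n\nu_n$.

If $q=4$, let $S_1=T_{\gamma\epsilon}$ and $S_2=T_{-a\epsilon}$ for a small $\epsilon>0$. Then $y_n$ is the point $b_n(\beta)$ corresponding to $\kappa=\gamma\epsilon$, and (17) gives
$$u_n-w_n=a(\tau_n\nu_n+\gamma\epsilon g_n)+\gamma(\tau_n\nu_n-a\epsilon g_n)=(a+\gamma)\tau_n\nu_n.$$

In both cases (11) holds. Hence $\langle x_n,e_0\rangle=1$ for all $n\ge1$, whereas $\Omega=\{0\}$, so the scheme fails. Finally, $H$ is separable and can be identified with a closed subspace of $E$. Taking $C=E$ and replacing each $T_\kappa$ by $T_\kappa P_H$ gives the required data in $E$. □

**Remark 3.3.** We comment on the scope of the theorems.

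– In an infinite dimensional Hilbert space, the failure in Theorem 3.1 also occurs with the smallest possible $k_j$. Put $k_0=1$ and replace $U$ by $U\oplus B$, where $Be_j=(k_{j+1}/k_j)^{1/2}e_{j+1}$ on $\ell_2$. Then $\|(U\oplus B)^j\|^2=k_j$, and the iterates are unchanged.

– The maps constructed in Theorem 3.2 belong to the class studied in [2]. We do not claim that they are nonexpansive, so for nonexpansive maps the theorem gives only sufficient conditions.

– We do not know whether the embedding hypothesis in Theorem 3.1(i) can be dropped. Corollary 5.1 gives a sufficient condition that does not need it.

## 4. An example

The next example separates finite from infinite dimensions. It also shows that the vectors $h_n$ in the definition of 2-rigidity must be allowed to move. Fayad and Kanigowski [9] constructed rigidity sequences along which no irrational rotation is rigid. We combine the method of splitting atoms used for such sequences with a logarithmic profile, as in Menshov's divergent orthogonal series [14].

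**Example 4.1.** *There is a 2-rigid sequence that is not rigid for any rotation.*

We define inductively functions $\vartheta_k:[0,1)\to(\frac14,\frac34)$ and finite blocks of exponents, for $k\ge1$. The function $\vartheta_k$ is constant on each dyadic interval $I_{k,i}$ of length $2^{-k}$, $1\le i\le2^k$, numbered from left to right. Its value there is a fraction with prime denominator $p_{k,i}>k$, and these $2^k$ primes are distinct.

The integers $Q_{k,i}=\prod_{j\ne i}p_{k,j}$ have greatest common divisor $1$. Choose integers $c_{k,i}$ with $\sum_ic_{k,i}Q_{k,i}=1$, and put $N_k=k\sum_i|c_{k,i}|$. Block $k$ lists
$$Q_{k,i},\ 2Q_{k,i},\ \dots,\ N_kQ_{k,i}$$
for $i=1,\dots,2^k$ in turn. Let $M_k$ be the sum of all terms in the first $k$ blocks. Using large primes, choose $\vartheta_{k+1}$ with $\|\vartheta_{k+1}-\vartheta_k\|_\infty\le2^{-k-1}/M_k$. The limit $\vartheta$ satisfies $\|\vartheta-\vartheta_k\|_\infty\le2^{-k}/M_k$. Let $\{m_n\}$ be the concatenation of the blocks. Then $m_n\to\infty$.

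Suppose that $\operatorname{dist}(m_nt,\mathbb Z)\to0$ for some real $t$. For large $k$, the first $N_k$ multiples of $Q_{k,i}t$ all lie at distance less than $1/4$ from $\mathbb Z$. This forces $\operatorname{dist}(Q_{k,i}t,\mathbb Z)<1/(4N_k)$ for every $i$. Therefore $\operatorname{dist}(t,\mathbb Z)\le1/(4k)$, and $t\in\mathbb Z$. So $\{m_n\}$ is not rigid for a rotation.

Let $U$ be multiplication by $\exp(2\pi\sqrt{-1}\,\vartheta)$ on $L_2([0,1];\mathbb C)$, regarded as a real space. With $t_{k,i}$ the midpoint of $I_{k,i}$, put
$$g_{k,i}(t)=\min\Big\{1,\frac1k\log_2\frac1{|t-t_{k,i}|}\Big\}.$$
When $n$ belongs to part $i$ of block $k$, set $h_n=1-g_{k,i}$. This function vanishes on $I_{k,i}$, and $m_n\vartheta_k$ is an integer outside $I_{k,i}$. Hence $\|U^{m_n}h_n-h_n\|\le2\pi m_n2^{-k}/M_k$, and these numbers are summable.

By scaling, $\int_{\mathbb R}\ln^2|t/(t-s)|\,dt$ is a finite constant times $|s|$. So, for an absolute constant $M$,
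$$\|g_{k,i}\|^2\le Mk^{-2},\qquad\|g_{k,i}-g_{k,j}\|^2\le Mk^{-2}2^{-k}|i-j|.$$
Let $\varepsilon_n=4Mk^{-2}$ at the last index of block $k$. Let $\varepsilon_n=Mk^{-2}2^{-k}$ at the last index of each other part of that block, and $\varepsilon_n=0$ elsewhere. Then $\sum\varepsilon_n<\infty$, the inequalities of Definition 2.2(iii) hold, $h_n\to1$, and $U1\ne1$. Thus $\{m_n\}$ is 2-rigid. □

With these exponents, (6) succeeds for all admissible data in every finite dimension. In $\ell_2$ it fails for a single quasi nonexpansive map, with no tolerance. No constant sequence $h_n=h$ can witness this 2-rigidity: by (4), it would give $\sum|\zeta^{m_n}-1|^2<\infty$ for some $\zeta\ne1$.

## 5. Corollaries

The first corollary holds for every $E$ and $f$ as in Section 1. Conditions of this additive kind are known from the study of group topologies on the integers [3].

**Corollary 5.1.** *Suppose there is $r$ such that, for every $N$, some two consecutive positive integers are each a sum of at most $r$ terms $m_n$ with $n\ge N$, repetitions being allowed. Then (6) succeeds for all admissible data.*

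*Proof.* Let $S\in\{S_1,S_2\}$, and call the two integers $j_N$ and $j_N+1$. We have
$$\|S^{i+j}x^*-x^*\|\le L\|S^jx^*-x^*\|+\|S^ix^*-x^*\|.$$
So Theorem 3.1 gives $S^{j_N}x^*\to x^*$ and $S^{j_N+1}x^*\to x^*$. Hence $Sx^*=x^*$. □

This covers every sequence with $m_{n+1}=m_n+1$ infinitely often. In particular, (6) does not need the bounded gap condition imposed on Mann iteration in [6, 12]. It also covers $m_n=2^n+1$, since $2m_n=m_{n+1}+1$.

Coprimality of successive exponents is not enough. The Fibonacci numbers $F_n$ are 2-rigid, because the distance from $F_n(1+\sqrt5)/2$ to $\mathbb Z$ decays geometrically.

**Corollary 5.2.** *Let $E$ be an infinite dimensional Hilbert space, $f=\|\cdot\|^2$, and $m_{n+1}=c_nm_n+1$ with positive integers $c_n$. Then (6) succeeds*

*(i) for all admissible data if and only if $\liminf c_n<\infty$;*

*(ii) for all admissible data with $k_j\equiv1$ if and only if $\sum c_n^{-4}=\infty$;*

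*(iii) for all admissible data with $k_j\equiv1$, $S_1=I$ and $A=0$ if and only if $\sum c_n^{-2}=\infty$.*

*Proof.* Let $U$ and $h_n\to h$ witness $q$-rigidity, or rigidity with $h_n=h$. The recurrence gives
$$\|Uh_n-h_n\|\le\|U^{m_{n+1}}h_n-h_n\|+c_n\|U^{m_n}h_n-h_n\|.$$
The left side has a positive limit, and the first term on the right tends to $0$. So $1/c_n\lesssim\|U^{m_n}h_n-h_n\|$ for large $n$. Thus rigidity implies $c_n\to\infty$, and $q$-rigidity implies $\sum c_n^{-q}<\infty$.

Conversely, let $c_n\to\infty$. We use the standard construction for lacunary sequences. Choose $N\ge2$ with $c_n\ge4$ for $n\ge N$. Put $t_N=1/m_N$, and let $t_{n+1}$ be a multiple of $1/m_{n+1}$ nearest to $t_n$. The limit $t$ satisfies $|t-t_n|\le1/m_{n+1}$ for $n\ge N$. Hence $0<t<1$ and $\operatorname{dist}(m_nt,\mathbb Z)\le1/c_n$. Rotation of the plane through $2\pi t$ shows that $\{m_n\}$ is rigid, and that it is $q$-rigid when $\sum c_n^{-q}<\infty$. Now apply Theorems 3.1 and 3.2. □

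For $c_n=\lceil n^s\rceil$ with $s\ge0$, the three conditions read $s=0$, $s\le\frac14$ and $s\le\frac12$, respectively.
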